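\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Axiomatic Characterization of PageRank\\ up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
W\k{a}s and Skibski characterized PageRank on directed multigraphs with node weights by six axioms, each of which is an exact equality.
We prove that their characterization is stable.
Suppose that the five axioms other than Edge Swap hold up to a factor $L$, where $L$ bounds the total effect of any number of operations of one kind.
Suppose also that Edge Swap holds up to a factor $K$ for nodes that lie in different components and whose centralities agree up to a factor $L^4$.
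Then, for a unique decay factor, the measure is within a factor $KL^{22}$ of PageRank at every node of every graph.
Conversely, every measure within a constant factor of PageRank satisfies these conditions for some $K$ and $L$.
The bound is optimal for $L=1$, and the case $K=L=1$ gives the original uniqueness theorem with Edge Swap imposed on fewer pairs of edges.
\end{abstract}

\section{Introduction}

Centrality measures turn the structure of a network into scores for its nodes, and the choice of a measure often decides which nodes come out on top.
An axiomatic characterization reduces this choice to a few properties that can be examined one at a time.
For PageRank \citep{Page99}, such a characterization was found by \citet{WS20}.
They proved that a measure satisfies Node Deletion, Edge Deletion, Edge Multiplication, Edge Swap, Node Redirect and Baseline exactly when it is PageRank with some decay factor.

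All six axioms are equalities, so this theorem is silent about a measure that misses one of them by any margin, such as PageRank with rounded values.
Yet the reasons for accepting the axioms are often approximate.
The designer of a search engine may want to ensure that duplicating pages or links cannot change a score by much, without insisting that it has no effect at all.
Does this weaker demand still lead to PageRank?
The original proof does not answer this question.
The number of times it applies the axioms grows with the graph, and each application would add a new error.

In this paper, we show that the answer is positive, with a bound that depends on neither the graph nor the decay factor.
We allow Edge Swap to fail by a factor $K$ and the other five axioms by a factor $L$.
Here, $L$ bounds the effect of a whole sequence of operations of one kind.
The factor $K$ concerns a single swap between different components, for nodes whose centralities agree up to a factor $L^4$.
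Our main result, Theorem~\ref{thm:main}, is that every such measure $F$ has a unique decay factor $a\in[0,1)$ for which
\[
\frac{PR^a_v(G)}{KL^{22}}\;\le\;F_v(G)\;\le\;KL^{22}\,PR^a_v(G)
\qquad\text{for every graph $G$ and node $v$.}
\]
Thus, if $K$ and $L$ are $1+O(\varepsilon)$, then all scores have relative error $O(\varepsilon)$.
The converse holds with other constants, so the relaxed axioms characterize the measures that lie within a constant factor of PageRank.

We complement this theorem in two ways.
First, we show that its bound is attained for $L=1$ and every $K$, and that no axiom can be dropped.
The theorem also fails if errors are bounded only for single operations, or if $L>1$ and Edge Swap is imposed only on exact ties.
Second, we list all measures that satisfy the five other axioms exactly and Edge Swap with a finite error.
They count walks as PageRank does, with the damping $a^k$ replaced by any sequence that starts at $1$ and stays within a constant factor of $a^k$.

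Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the notation.
The relaxed axioms and the main theorem appear in Section~\ref{sec:axioms}, and the proof in Section~\ref{sec:proof}.
Section~\ref{sec:comparison} treats other measures based on walks, and Section~\ref{sec:discussion} discusses the assumptions.
The converse and the counterexamples are verified in two appendices.

\section{Related work}\label{sec:related}

\subsection{Properties of PageRank}

Sensitivity analysis asks how PageRank responds to a change in the network; see, e.g., \citet{Chien04}.
There the formula is given, whereas here the measure is unknown and only bounds on its responses are given.
\citet{BBC06} studied \emph{functional rankings}, in which geometric damping is replaced by an arbitrary sequence.
They include TotalRank \citep{Boldi05} and heat kernel PageRank \citep{Chung07}, and they will arise from our axioms.
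\citet{BLSV06} related PageRank to graph fibrations, which are close to the graph quotients that we use.

\subsection{Axiomatic analysis of centrality measures}

Undamped variants of PageRank were characterized by \citet{PHV04}, \citet{AT05} and \citet{SV06}.
The closest work to ours is that of \citet{WS20}, which followed a version with different axioms \citep{WS18}.
Later, \citet{WS21} characterized PageRank on graphs with edge weights by five axioms, within a system that covers four feedback centralities.
\citet{KWS22} characterized PageRank for edges.
All these results assume that the axioms hold exactly.

Approximate axioms have been studied in other fields.
\citet{Hyers41} proved that approximately additive maps are close to additive ones, and \citet{Kalai02} and \citet{Mossel12} gave quantitative forms of Arrow's theorem.
\citet{CE25} obtained results of this type in decision theory, including one that derives geometric discounting from relaxed stationarity.
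We know of no earlier result of this type for a centrality measure.

Our proof borrows three tools.
Adding a source of suitable weight and swapping an edge with it is an idea of \citet{WS20}.
The graphs in Lemma~\ref{lem:unfold} are the pattern-matching automata of \citet{AC75}, and are a form of the state splitting used in symbolic dynamics \citep{LM95}.
Lemma~\ref{lem:decay} follows the classical argument for approximately additive sequences \citep[Part One, Problem 99]{PS72}.

\section{Preliminaries}\label{sec:prelim}

A \emph{graph} $G=(V,E,b)$ is a finite directed multigraph, with loops allowed, together with node weights $b:V\to\mathbb{R}_{\ge0}$.
The out-degree of $u$ is $\deg^+_u$.
A \emph{source} has no incoming edges, a \emph{sink} has no outgoing edges, and an \emph{isolated} node has neither.
\emph{Components} are connected components with directions ignored.
The union of graphs with disjoint node sets is written $G+G'$.
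By $Q_k(x)$ we denote a directed path $q_0\to\dots\to q_k$ in which $q_0$ has weight $x$ and the other nodes have weight zero.

A \emph{walk} of length $k$ is a sequence $\omega=e_1\cdots e_k$ of edges, each starting where the previous one ends.
Parallel edges count as different in a walk.
Every node is also a \emph{trivial} walk of length zero, and the start and the end of a walk count as its prefix and its suffix, respectively.
Node $u$ is a \emph{predecessor} of $v$ if a nontrivial walk leads from $u$ to $v$.
The \emph{share} of $\omega$ is $p(\omega)=1/(d_1\cdots d_k)$, where $d_i$ is the out-degree of the start of $e_i$.
The shares of all walks with a given start and length sum to at most one.

Two distinct nodes are \emph{out-twins} if their outgoing edges have the same multiset of ends.
\emph{Redirecting} $u$ into its out-twin $w$ deletes the outgoing edges of $u$, makes the remaining edges into $u$ end in $w$, adds the weight of $u$ to that of $w$, and deletes $u$.
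This preserves the out-degrees of the remaining nodes.
We say that $G$ \emph{folds onto} $G'$ if $G'$ results from $G$ by a sequence of redirects.
The \emph{fiber} of a node $v$ of $G'$ then consists of $v$ and all nodes merged into it, directly or indirectly.

A \emph{centrality measure} $F$ assigns a real number $F_v(G)\ge0$ to every node of every graph.
It need not be continuous in the weights or independent of the names of nodes.
Let $P_{uv}$ be the fraction of the outgoing edges of $u$ that end in $v$, with $P_{uv}=0$ if $u$ is a sink.
Regarding $b$ as a row vector, we have that $(bP^k)_v$ is the sum of $b(\text{start of }\omega)\,p(\omega)$ over all walks $\omega$ of length $k$ that end in $v$.
For a summable nonnegative sequence $c$ with $c_0=1$, the \emph{functional ranking} $W^c$ is
\[
W^c_v(G)=\sum_{k\ge0}c_k\,(bP^k)_v .
\]
\emph{PageRank} with decay factor $a\in[0,1)$, denoted by $PR^a$, is the case $c_k=a^k$, where $0^0=1$.
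Equivalently, it is the unique solution of $PR^a=b+a\,PR^aP$.

For $x,y\ge0$ and $D\ge1$, we write $x\approx_D y$ if $x\le Dy$ and $y\le Dx$.
Such relations can be summed, and $x\approx_D y\approx_{D'}z$ implies $x\approx_{DD'}z$.
Measure $F$ is \emph{within a factor $D$} of $F'$ if $F_v(G)\approx_D F'_v(G)$ for all $G$ and $v$.

\section{Approximate axioms for PageRank}\label{sec:axioms}

Let $L,K,\tau\ge1$.
Each condition below is required for every graph $G$.

\begin{itemize}
\item \textbf{Node Deletion with error $L$.}
\emph{If $G'$ results from deleting any set of isolated nodes, then $F_v(G')\approx_L F_v(G)$ for every remaining node $v$.}

\item \textbf{Edge Deletion with error $L$.}
\emph{If $G'$ results from deleting any collection of edges, none of which starts in a predecessor of $v$, then $F_v(G')\approx_L F_v(G)$.}

\item \textbf{Edge Multiplication with error $L$.}
\emph{If $G'$ results from choosing an integer $m_u\ge1$ for every node $u$ and replacing each outgoing edge of $u$ by $m_u$ copies, then $F_v(G')\approx_L F_v(G)$ for every $v$.}

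\item \textbf{Edge Swap with tolerance $\tau$ and error $K$.}
\emph{Let $(u,u')$ and $(w,w')$ be edges in different components, with $\deg^+_u=\deg^+_w$ and $F_u(G)\approx_\tau F_w(G)$. If $G'$ results from replacing them by $(u,w')$ and $(w,u')$, then $F_v(G')\approx_K F_v(G)$ for every $v$.}

\item \textbf{Node Redirect with error $L$.}
\emph{If $G$ folds onto $G'$ and $U$ is the fiber of $v$, then $F_v(G')\approx_L\sum_{u\in U}F_u(G)$.}

\item \textbf{Baseline with error $L$.}
\emph{If $v$ is isolated, then $F_v(G)\approx_L b(v)$.}
\end{itemize}

We call the five axioms other than Edge Swap \emph{structural}, because their premises do not mention $F$.
With error $1$, they are equivalent to the \emph{original} axioms of \citet{WS20}, which perform one operation at a time.
The original Edge Swap is the case $\tau=K=1$ without the condition on components.
Theorem~1 of \citet{WS20} states that $F$ satisfies the six original axioms if and only if $F=PR^a$ for some $a\in[0,1)$.
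We will use only its ``if'' part.
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $F$ be a centrality measure and let $K,L,D\ge1$.
\begin{enumerate}
\item[(i)] If $F$ satisfies the structural axioms with error $L$, and Edge Swap with tolerance $L^4$ and error $K$, then there is exactly one $a\in[0,1)$ such that $F$ is within a factor $KL^{22}$ of $PR^a$.
\item[(ii)] If $F$ is within a factor $D$ of $PR^a$ for some $a\in[0,1)$, then it satisfies the structural axioms with error $D^2$ and, for every $\tau\ge1$, Edge Swap with tolerance $\tau$ and error $\tau D^4$.
\end{enumerate}
In particular, $F$ is within a constant factor of some PageRank if and only if it satisfies the assumptions of (i) for some $K$ and $L$.
\end{theorem}

On the Web, $L$ limits what can be gained by repeating one kind of manipulation, such as copying links or splitting pages, any number of times.
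Edge Swap compares two pages from unconnected parts of the Web.
If they have equally many links and similar scores, then their links should have similar value.

\begin{example}
Round every positive value of $PR^a$ to the nearest power of two on the logarithmic scale.
The resulting measure violates the original Node Redirect, since isolated nodes with weights $1$ and $2$ merge into a node with score $4$.
It is within a factor $\sqrt2$ of $PR^a$.
Hence, it satisfies the structural axioms with error $2$, and Edge Swap with any tolerance $\tau$ and error $4\tau$.
\end{example}

\section{Proof of the main theorem}\label{sec:proof}

Here we prove part (i); part (ii) is proved in Appendix~\ref{app:converse}.
Until the end of the proof, $F$ satisfies the assumptions of (i), and
\[
A=L^{18},\qquad B=KL^2 .
\]
An approximate form of the PageRank recursion would not be enough.
The measure in Theorem~\ref{thm:tight}(c) below satisfies this recursion up to an arbitrarily small relative error and is not within any constant factor of PageRank.
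We therefore estimate the contribution of a whole walk at once, in three stages.
\begin{itemize}
\item We show that a walk of length $k$ from a source, if nothing else feeds it, is damped by $a^k$ up to a factor independent of $k$ (Lemmas~\ref{lem:basic}--\ref{lem:decay}).
\item We unfold an arbitrary graph so that all walks shorter than $k$ take this form. This expresses $F$ through a partial sum of the PageRank series and a remainder (Lemmas~\ref{lem:unfold} and~\ref{lem:expansion}).
\item We show that the remainder becomes negligible once every edge is multiplied sufficiently many times (Lemmas~\ref{lem:step} and~\ref{lem:remainder}).
\end{itemize}

\begin{lemma}\label{lem:basic}
For every graph $G$ and node $v$:
\begin{enumerate}
\item[(a)] (Locality) $F_v(G+G')\approx_{L^2}F_v(G)$ for every graph $G'$ disjoint from $G$.
\item[(b)] (Source Node) If $v$ is a source, then $F_v(G)\approx_{L^2}b(v)$.
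\item[(c)] (Renaming) If $G'$ is a copy of $G$ on a disjoint node set and $v'$ is the copy of $v$, then $F_{v'}(G')\approx_{L^2}F_v(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), delete the edges of $G'$ and then its nodes.
For (b), note that $v$ has no predecessors, delete all edges and apply Baseline.

For (c), form $H$ by adding to $G$, for every node $u$, its copy $u'$ as a source of weight zero and an out-twin of $u$.
A redirect makes the same substitution in the ends of all edges, so it preserves the other pairs of out-twins.
Redirecting every $u'$ into $u$ gives $G$, and redirecting every $u$ into $u'$ gives $G'$.
Thus, $F_v(G)\approx_L F_v(H)+F_{v'}(H)\approx_L F_{v'}(G')$.
\end{proof}

A \emph{chain} is a walk through distinct nodes $v_0,\dots,v_k$ such that each of $v_1,\dots,v_k$ has weight zero and exactly one incoming edge.
It is \emph{rooted} if $v_0$ is a source, and then $b(v_0)$ is its \emph{root weight}.
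Let $\ell_k$ and $h_k$ be the infimum and the supremum of
\[
\frac{F_{v_k}(G)}{b(v_0)\,p(\omega)}
\]
over all graphs $G$ and their rooted chains $\omega$ of length $k$ with positive root weight.

\begin{lemma}\label{lem:chain}
For every $k\ge0$ we have $h_k\le A\ell_k<\infty$.
Every rooted chain $\omega$ of length $k$ with root weight $x\ge0$ satisfies
$\ell_k\,x\,p(\omega)\le F_{v_k}(G)\le h_k\,x\,p(\omega)$.
\end{lemma}
\begin{proof}
For $k=0$, this follows from Source Node, which gives $L^{-2}\le\ell_0\le h_0\le L^2$.
Let $k\ge1$ and fix a rooted chain $\omega$.
Put $\gamma=F_{v_k}(G)$, $p=p(\omega)$ and $d_i=\deg^+_{v_{i-1}}$.
The \emph{comb} of $\omega$ is the graph that consists of the chain, with its weights, and of $d_i-1$ further edges from each $v_{i-1}$, each ending in its own new sink of weight zero.

We first pass from $G$ to the comb.
The predecessors of $v_k$ are $v_0,\dots,v_{k-1}$, so Edge Deletion lets us delete all edges that start elsewhere.
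Every remaining edge outside the chain ends in a sink outside the chain.
Give each such edge its own new sink of weight zero as its end.
Since all sinks are out-twins, this graph folds onto the previous one, and the fiber of $v_k$ is $\{v_k\}$.
The old nodes outside the chain are now isolated, and deleting them leaves the comb.
We have used three axioms, so the centrality of $v_k$ in the comb is $\approx_{L^3}\gamma$.

Next, we compare the comb with a path.
Fix names $q_0,\dots,q_k$ not used in the comb, and let $f(y)=F_{q_k}(Q_k(y))$.
Consider the tree of depth $k$, directed away from its root, in which every node at depth $i-1$ has $d_i$ children and all nodes except the root have weight zero.
It has $1/p$ leaves.
Given an integer $n\ge1$ and a real $y\ge nx$, take $n$ disjoint copies of this tree with root weight $x$.
If $y>nx$, add one more copy with root weight $y-nx$.
Name the nodes of this forest so that none occurs in the comb and one path from a root to a leaf is $q_0,\dots,q_k$.

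For a leaf of one of the first $n$ trees, Edge Deletion and Node Deletion reduce the forest to a copy of the comb.
By Renaming, the centrality of this leaf in the forest is therefore $\approx_{L^7}\gamma$.

Now redirect all other leaves of the forest into $q_k$.
The nodes at depth $k-1$ become out-twins, so we can merge them into $q_{k-1}$, and continue in this way up to the roots.
The result is $Q_k(y)$ with its $i$-th edge replaced by $d_i$ copies.
By Node Redirect and Edge Multiplication, the total centrality of the leaves of the forest is $\approx_{L^2}f(y)$.
Hence,
\begin{equation}\label{eq:forest}
\frac{n\gamma}{p}\le L^9f(y)\quad\text{if }nx\le y,
\qquad\qquad
f(y)\le L^9\,\frac{n\gamma}{p}\quad\text{if }nx=y .
\end{equation}

If $x=0$, then taking $y=1$ and $n\to\infty$ gives $\gamma=0$.
For $x>0$, the bounds on $\gamma$ hold by definition.

Finally, take two rooted chains of length $k$, with parameters $\gamma,x,p$ and $\gamma',x',p'$, where $x,x'>0$.
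Choose the names $q_i$ outside both combs.
For a large integer $n'$, put $y=n'x'$ and $n=\lfloor y/x\rfloor$.
By \eqref{eq:forest}, $n\gamma/p\le L^{18}n'\gamma'/p'$.
Dividing by $y$ and letting $n'\to\infty$ gives $\gamma/(xp)\le A\gamma'/(x'p')$.
So $h_k\le A\ell_k$, and $\ell_k\le f(1)$ is finite.
\end{proof}

The next lemma is the only place where we apply Edge Swap.
Let $(u,u')$ be an edge of a graph $H$ and let $d=\deg^+_u$.
To \emph{cut} this edge, add a source $s$ of weight $F_u(H)$ and a sink $t$ of weight zero, replace $(u,u')$ by $(u,t)$, and give $s$ one edge to $u'$ and $d-1$ edges to $t$.
The out-degrees of the old nodes do not change.

\begin{lemma}\label{lem:cut}
If $H'$ results from cutting an edge of $H$, then $F_v(H')\approx_B F_v(H)$ for every node $v$ of $H$.
Consequently, every chain $\omega$ in $H$ of length $k\ge1$, rooted or not, satisfies
\begin{equation}\label{eq:chain}
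B^{-1}\ell_k\,F_{v_0}(H)\,p(\omega)\le F_{v_k}(H)\le B\,h_k\,F_{v_0}(H)\,p(\omega).
\end{equation}
\end{lemma}
\begin{proof}
Let $S$ consist of $s$ and $t$, with the weights above, and of $d$ edges $(s,t)$.
Locality and Source Node give $F_u(H+S)\approx_{L^2}F_u(H)\approx_{L^2}F_s(H+S)$.
So Edge Swap with tolerance $L^4$ applies to $(u,u')$ and one edge $(s,t)$, and it produces $H'$.
Thus, $F_v(H)\approx_{L^2}F_v(H+S)\approx_K F_v(H')$.

For \eqref{eq:chain}, cut the first edge of $\omega$.
Then $s,v_1,\dots,v_k$ is a rooted chain with share $p(\omega)$ and root weight $F_{v_0}(H)$, and Lemma~\ref{lem:chain} applies.
\end{proof}

We can now identify the decay factor.

\begin{lemma}\label{lem:decay}
There is a real $a\ge0$ such that $a^k/(AB)\le\ell_k\le h_k\le AB\,a^k$ for every $k\ge0$.
\end{lemma}
\begin{proof}
Let $i,j\ge1$.
A rooted chain of length $i+j$ consists of a rooted chain of length $i$ followed by a chain of length $j$.
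By Lemma~\ref{lem:chain} and \eqref{eq:chain},
\[
Bh_{i+j}\le(Bh_i)(Bh_j)
\qquad\text{and}\qquad
\ell_{i+j}/B\ge(\ell_i/B)(\ell_j/B).
\]
Hence, $(\ell_k/B)^m\le\ell_{km}/B\le Bh_{km}\le(Bh_m)^k$ for all $k,m\ge1$.
That is, $(\ell_k/B)^{1/k}\le(Bh_m)^{1/m}$.
So $a=\sup_{k\ge1}(\ell_k/B)^{1/k}$ is finite and satisfies $\ell_k/B\le a^k\le Bh_k$ for all $k\ge1$.
Together with $h_k\le A\ell_k$, this proves the claim for $k\ge1$.
For $k=0$, use $L^{-2}\le\ell_0\le h_0\le L^2$.
\end{proof}

We turn to arbitrary graphs.
A \emph{dictionary} for $G$ is a finite set $T$ of walks that contains all trivial walks and all prefixes of its members.
It defines a graph $G[T]$ with node set $T$.
Trivial walks keep their weights from $G$, and the other nodes have weight zero.
For every $\rho\in T$ and every edge $e$ leaving the end of $\rho$, there is one edge, \emph{labeled} $e$, from $\rho$ to the longest suffix of $\rho e$ that belongs to $T$.
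The labels serve only for reference.
If $T$ has only trivial walks, then $G[T]=G$.
Every node $\rho$ has the same out-degree as its end has in $G$, and the definition also gives:
\begin{itemize}
\item[$(*)$] An edge that enters a node with suffix $\sigma e$ is labeled $e$ and starts in a node with suffix $\sigma$.
\end{itemize}

\begin{lemma}\label{lem:unfold}
If $T\subseteq T'$ are dictionaries for $G$, then $G[T']$ folds onto $G[T]$ so that every walk lies in the fiber of its longest suffix in $T$.
\end{lemma}
\begin{proof}
We use induction on $|T'\setminus T|$, the case $T'=T$ being trivial.
Let $\omega$ be a longest walk in $T'\setminus T$.
No extension $\omega e$ lies in $T'\setminus T$, by maximality, or in $T$, which is closed under prefixes.
So $T'\setminus\{\omega\}$ is a dictionary.

Let $\sigma$ be the longest proper suffix of $\omega$ in $T'$, and let $e$ leave the end of $\omega$.
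A nontrivial suffix of $\omega e$ in $T'$ has the form $\rho e$, where $\rho\in T'$ is a proper suffix of $\omega$, and hence a suffix of $\sigma$.
Thus, $\omega e$ and $\sigma e$ have the same suffixes in $T'$, which shows that $\omega$ and $\sigma$ are out-twins.
Redirecting $\omega$ into $\sigma$ moves the end of every remaining edge into $\omega$ to the next longest suffix in $T'$, and it changes no weight.
The result is $G[T'\setminus\{\omega\}]$.
Since $\omega$ and $\sigma$ have the same longest suffix in $T$, the inductive assumption completes the proof.
\end{proof}

In particular, for every dictionary $T$ and node $u$ of $G$, Node Redirect gives
\begin{equation}\label{eq:fiber}
F_u(G)\approx_L\sum_{\rho\in T\text{ ending in }u}F_\rho(G[T]).
\end{equation}
We need two kinds of dictionaries.
Let $T_k$ consist of all walks of length at most $k$, and let $T_\omega$ consist of the trivial walks and the prefixes of $\omega$.
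If $\omega$ has length $k$, then its fiber in the folding of $G[T_k]$ onto $G[T_\omega]$ is $\{\omega\}$.
So
\begin{equation}\label{eq:single}
F_\omega(G[T_k])\approx_L F_\omega(G[T_\omega]).
\end{equation}
Define the \emph{remainder} $r_k(G,v)$ as the sum of $F_\omega(G[T_k])$ over all walks $\omega$ of length exactly $k$ that end in $v$.

\begin{lemma}\label{lem:expansion}
For every graph $G$, node $v$ and $k\ge1$,
\[
\frac1L\sum_{j<k}\ell_j\,(bP^j)_v\;\le\;F_v(G)\;\le\;L\Big(\sum_{j<k}h_j\,(bP^j)_v+r_k(G,v)\Big).
\]
\end{lemma}
\begin{proof}
In $G[T_k]$, the edge from $\rho$ labeled $e$ ends in $\rho e$ if $\rho$ is shorter than $k$, and in a walk of length $k$ otherwise.
So the trivial walks are sources, and a nontrivial walk $\rho e$ shorter than $k$ has a single incoming edge, from $\rho$.
Therefore, the prefixes of a walk $\omega$ of length $j<k$ form a rooted chain of length $j$.
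Its share is $p(\omega)$, and its root weight is the weight of the start of $\omega$.
Apply Lemma~\ref{lem:chain} to these terms of \eqref{eq:fiber}.
The other terms sum to $r_k(G,v)\ge0$.
\end{proof}

It remains to bound the remainder.
Unfolding does not remove cycles, so the nodes that make up the remainder need not be ends of chains.
We begin with a crude inequality, whose constant
\[
C=L^4B^3h_1
\]
will not appear in the final bound.

\begin{lemma}\label{lem:step}
If a node $v$ of a graph $H$ has weight zero, then
\[
F_v(H)\le C\sum_{(u,v)}\frac{F_u(H)}{\deg^+_u},
\]
where the sum runs over the incoming edges of $v$, with multiplicity.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:expansion} with $k=1$ and by \eqref{eq:single}, we have $F_v(H)\le L^2\sum_e F_e(H[T_e])$, where $e$ runs over the incoming edges of $v$.
Fix such an edge $e=(u,v)$ and let $d=\deg^+_u$.

In $H[T_e]$, node $e$ has one incoming edge from $u$ and, if $e$ is a loop, one from itself.
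It has no others.
The starts of these edges have out-degree $d$, and by \eqref{eq:fiber} their total centrality is at most $LF_u(H)$.
Cut these edges one after the other, and call the result $H^*$.
By Lemma~\ref{lem:cut}, $F_e(H[T_e])\le B^2F_e(H^*)$.
The first cut changes centralities by a factor of at most $B$, so the added sources have total weight at most $BLF_u(H)$.

In $H^*$, node $e$ has weight zero and receives only one edge from each added source, whose out-degree is $d$.
No walk of length two ends in it, so $r_2(H^*,e)=0$.
Lemma~\ref{lem:expansion} now gives $F_e(H^*)\le Lh_1\cdot BLF_u(H)/d$.
Combining the bounds and summing over $e$ proves the lemma.
\end{proof}

Iterating Lemma~\ref{lem:step} along a walk of length $k$ costs a factor $C^k$, which may grow with $k$.
However, if the first edge of the walk never recurs, then the rest of the walk unfolds into a chain, and \eqref{eq:chain} gives a much better bound.
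Multiplying edges makes almost all walks of this kind.
Let $G^M$ be the graph $G$ with every edge replaced by $M$ copies.

\begin{lemma}\label{lem:remainder}
For every graph $G=(V,E,b)$, node $v$, and integers $k\ge2$ and $M\ge1$,
\[
r_k(G^M,v)\le L^3\Big(BC\,h_{k-1}+\frac{(k-1)\,C^k}{M}\Big)\sum_{u\in V}F_u(G).
\]
\end{lemma}
\begin{proof}
Let $H=G^M$.
Fix a walk $\omega=e_1\cdots e_k$ in $H$ that starts in $u$.
Let $\omega_j$ be its prefix of length $j$, and let $d_j$ be the out-degree of the start of $e_j$.
Denote by $\mu_j$ the total centrality in $H[T_\omega]$ of the nodes with suffix $\omega_j$.
Then $\mu_k=F_\omega(H[T_\omega])$, and $\mu_0\le LF_u(H)$ by \eqref{eq:fiber}.

For $j\ge1$, the nodes with suffix $\omega_j$ have weight zero.
By $(*)$, the edges entering them are labeled $e_j$ and start in nodes with suffix $\omega_{j-1}$.
Each of the latter nodes has out-degree $d_j$ and only one outgoing edge labeled $e_j$.
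Summing Lemma~\ref{lem:step} over the nodes with suffix $\omega_j$ therefore gives $\mu_j\le C\mu_{j-1}/d_j$.
With \eqref{eq:single}, we obtain
\begin{equation}\label{eq:all}
F_\omega(H[T_k])\le L^2C^k\,p(\omega)\,F_u(H).
\end{equation}

Call $\omega$ \emph{good} if $e_j\ne e_1$ for all $j\ge2$.
We claim that the nodes $\omega_1,\dots,\omega_k$ then form a chain in $H[T_\omega]$.
Indeed, let $j\ge2$.
By $(*)$, an edge into $\omega_j$ is labeled $e_j$ and starts in some $\omega_i$ with suffix $\omega_{j-1}$, where $i\ge j-1$.
This suffix begins with $e_1$, so $e_{i-j+2}=e_1$, which forces $i=j-1$.
Thus, the edge labeled $e_j$ from $\omega_{j-1}$ is the only edge into $\omega_j$, as claimed.

The start $\omega_1$ of this chain has centrality at most $\mu_1\le CLF_u(H)/d_1$.
By \eqref{eq:chain}, $\mu_k\le Bh_{k-1}\mu_1/(d_2\cdots d_k)$.
Using \eqref{eq:single} again, we see that every good walk satisfies
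\begin{equation}\label{eq:good}
F_\omega(H[T_k])\le L^2BC\,h_{k-1}\,p(\omega)\,F_u(H).
\end{equation}

The good walks of length $k$ from $u$ have total share at most one.
For a fixed $j\in\{2,\dots,k\}$, the walks from $u$ with $e_j=e_1$ have total share at most $1/M$.
This is because the earlier edges leave at most one choice for $e_j$, and every positive out-degree in $H$ is at least $M$.
So the walks from $u$ that are not good have total share at most $(k-1)/M$.
Sum \eqref{eq:good} over the good walks and \eqref{eq:all} over the others.
The lemma follows, since $F_u(H)\le LF_u(G)$ by Edge Multiplication.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $a$ from Lemma~\ref{lem:decay}.
By Lemma~\ref{lem:expansion}, for all $G$, $v$ and $k\ge1$,
\[
F_v(G)\ge\frac1{LAB}\sum_{j<k}a^j(bP^j)_v .
\]
In the graph with one node of weight one and one loop, $(bP^j)_v=1$ for all $j$.
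Since $F_v(G)$ is finite, this forces $a<1$.
Letting $k\to\infty$ in an arbitrary graph then gives $F_v(G)\ge PR^a_v(G)/(KL^{21})$.

For the upper bound, note that $G^M$ has the same $b$ and $P$ as $G$.
By Edge Multiplication and Lemmas~\ref{lem:expansion} and~\ref{lem:decay},
\[
F_v(G)\le LF_v(G^M)\le L^2AB\,PR^a_v(G)+L^2r_k(G^M,v).
\]
Apply Lemma~\ref{lem:remainder} and let $M\to\infty$ with $k\ge2$ fixed.
Since $L^2AB=KL^{22}$, we get
\[
F_v(G)\le KL^{22}\,PR^a_v(G)+L^5BC\,h_{k-1}\sum_{u\in V}F_u(G).
\]
The last term tends to zero as $k\to\infty$, because $h_{k-1}\le ABa^{k-1}$.

Finally, $PR^a_{q_k}(Q_k(1))=a^k$.
So PageRanks with different decay factors are not within any constant factor of each other, and $a$ is unique.
\end{proof}

\subsection{Tightness and independence of axioms}

Call a measure \emph{far from PageRank} if there are no $D\ge1$ and $a\in[0,1)$ such that it is within a factor $D$ of $PR^a$.
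The next theorem shows that the bound is optimal for $L=1$, that some tolerance is needed for $L>1$, that errors of single operations do not suffice, and that no axiom can be dropped.

\begin{theorem}\label{thm:tight}
\leavevmode
\begin{enumerate}
\item[(a)] For every $K\ge1$, some measure satisfies the structural axioms with error $1$ and Edge Swap with tolerance $1$ and error $K$, and is not within a factor smaller than $K$ of any PageRank.
\item[(b)] For every $L>1$, some measure far from PageRank satisfies the structural axioms with error $L$ and Edge Swap with tolerance $1$ and error $L$.
\item[(c)] Let $\varepsilon\in(0,1)$, $\alpha(1)=1/2$, and $\alpha(d)=(1-\varepsilon)/2$ for $d\ge2$. The measure defined by
\[
F_v(G)=b(v)+\sum_{(u,v)}\alpha(\deg^+_u)\,\frac{F_u(G)}{\deg^+_u}
\]
is far from PageRank. Yet it satisfies all original axioms except Edge Multiplication, and multiplying the edges of one node changes its values by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$.
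\item[(d)] For each of the six original axioms, some measure far from PageRank satisfies the other five.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tight}.

\section{Comparison with other centrality measures}\label{sec:comparison}

All functional rankings satisfy the structural axioms exactly (Lemma~\ref{lem:functional}), so only Edge Swap separates them from PageRank.
For $L=1$, our proof identifies every measure whose Edge Swap error is finite.

\begin{theorem}\label{thm:class}
A centrality measure satisfies the structural axioms with error $1$, and Edge Swap with tolerance $1$ and some finite error, if and only if it is a functional ranking $W^c$ such that, for some $D\ge1$ and $a\in[0,1)$, we have $c_k\approx_D a^k$ for all $k$.
Such a measure is PageRank if and only if it satisfies Edge Swap with tolerance $1$ and error $1$ on graphs that consist of two disjoint directed paths.
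\end{theorem}
\begin{proof}
If $c_k\approx_D a^k$ for all $k$, then $W^c$ is within a factor $D$ of $PR^a$.
The axioms follow from Lemma~\ref{lem:functional} and Theorem~\ref{thm:main}(ii).

Conversely, let $F$ satisfy the axioms with $L=1$ and Edge Swap error $K$.
Then $A=1$, so $\ell_k=h_k$; call this value $c_k$.
We have $c_0=1$ and, by Section~\ref{sec:proof}, $c_k\approx_K a^k$ with $a<1$.
Edge Multiplication and Lemma~\ref{lem:expansion} give
\[
0\le F_v(G)-\sum_{j<k}c_j(bP^j)_v\le r_k(G^M,v).
\]
By Lemma~\ref{lem:remainder}, letting $M\to\infty$ and then $k\to\infty$ yields $F=W^c$.

For the last claim, add to $Q_{k+1}(1)$ a separate edge $(s,t)$ with $b(s)=c_k$ and $b(t)=0$.
Nodes $q_k$ and $s$ have equal centralities and out-degrees.
Swapping the ends of their edges changes the centrality of $q_{k+1}$ from $c_{k+1}$ to $c_1c_k$.
If these values agree for all $k$, then $F=PR^{c_1}$, where $c_1<1$ by summability.
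PageRank itself satisfies the original Edge Swap.
\end{proof}

After scaling so that $c_0=1$, heat kernel PageRank has $c_k=t^k/k!$ with $t>0$, and TotalRank has $c_k=2/((k+1)(k+2))$.
Neither sequence is within a constant factor of $a^k$ for any $a\in[0,1)$.
So both measures violate Edge Swap by arbitrarily large factors.
The same holds for the PageRank series with $a>0$, truncated after any fixed number of terms greater than one.

\section{Discussion}\label{sec:discussion}

\subsection{The role of Edge Swap}

Edge Swap has two tasks in the proof.
It makes the damping nearly geometric, and it eliminates the remainder.
The structural axioms cannot do the second task alone, as the measure $F_v(G)=b(v)+P_{vv}$ shows.
It satisfies them exactly; for Node Redirect, note that out-twins $u,w$ have $P_{uu}+P_{ww}=P_{wu}+P_{ww}$.
It agrees with $PR^0$ on all acyclic graphs, yet it gives a positive score to a node with a loop even when all weights are zero.

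Restricting Edge Swap to different components weakens the assumption of Theorem~\ref{thm:main}(i).
Without the restriction, part (ii) would be false.
Indeed, let $a\in(0,1)$ and consider $Q_2(1)$, where the PageRanks of $q_0$ and $q_1$ agree up to a factor $1/a$.
Swapping the ends of their edges leaves $q_1$ with only a loop, and its PageRank drops from $a$ to zero.

\subsection{Limits of the result}

Our errors are multiplicative and apply to each node separately.
The theorem does not cover measures that satisfy the axioms only up to additive errors or only on average.
The proof uses arbitrarily large auxiliary graphs, so it needs the axioms on graphs of all sizes.
We do not claim that the exponent $22$ or the tolerance $L^4$ is optimal.

\section{Conclusions}

We have shown that the six axioms of \citet{WS20}, relaxed as in Theorem~\ref{thm:main}, characterize the measures within a constant factor of PageRank.
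The factor depends only on the errors in the axioms.
When the structural axioms hold exactly, it is at most the error of Edge Swap, and this is optimal.
It remains open what the best dependence on $L$ is, and whether the characterizations of Katz and eigenvector centralities by \citet{WS21} are stable in a similar sense.

\appendix

\section{Measures close to PageRank satisfy the axioms}\label{app:converse}

Both lemmas below use the fact that $PR^a$ satisfies the original axioms for every $a\in[0,1)$ \citep[Theorem~1]{WS20}.

\begin{lemma}\label{lem:functional}
Every functional ranking satisfies the structural axioms with error $1$.
\end{lemma}
\begin{proof}
For $PR^a$, each instance of Node Deletion, Edge Deletion, Edge Multiplication or Node Redirect is a linear identity between power series in $a$, valid on $[0,1)$.
Comparing coefficients shows that $bP^k$ satisfies it for every $k$.
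Hence, so does $W^c$.
Baseline follows from $c_0=1$.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $(u,u')$ and $(w,w')$ lie in different components of $G$, with $\deg^+_u=\deg^+_w$ and $PR^a_u(G)\approx_\tau PR^a_w(G)$.
Swapping their ends changes each value of $PR^a$, and each value of $PR^a-b$, by a factor of at most $\tau$.
\end{lemma}
\begin{proof}
By symmetry, assume that $PR^a_u(G)=\lambda\,PR^a_w(G)$ with $1\le\lambda\le\tau$.
Obtain $\tilde b$ from $b$ by multiplying the weights in the component of $w$ by $\lambda$, so that $b\le\tilde b\le\lambda b$.
Let $X$ and $X'$ denote one of the values in question before and after the swap, as functions of the weights.
Both are linear with nonnegative coefficients.
Under $\tilde b$, nodes $u$ and $w$ have equal PageRank, so the original Edge Swap gives $X'(\tilde b)=X(\tilde b)$.
Thus, $X'(b)\le X'(\tilde b)=X(\tilde b)\le\lambda X(b)$, and likewise $X(b)\le\lambda X'(b)$.
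\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $PR^a$, the structural axioms are equalities between sums of nonnegative terms.
Replacing $PR^a$ by $F$ changes each side by a factor of at most $D$, which gives error $D^2$.
For Edge Swap, $F_u(G)\approx_\tau F_w(G)$ implies $PR^a_u(G)\approx_{\tau D^2}PR^a_w(G)$.
By Lemma~\ref{lem:swap},
\[
F_v(G)\approx_D PR^a_v(G)\approx_{\tau D^2}PR^a_v(G')\approx_D F_v(G').\qedhere
\]
\end{proof}

\section{Tightness and independence of axioms (Theorem~\ref{thm:tight})}\label{app:tight}

\paragraph{Part (a).}
Fix $a\in(0,1)$ and let $F=b+K(PR^a-b)$.
This is a functional ranking, so the structural axioms hold exactly.
Since $PR^a\le F\le K\,PR^a$, equality $F_u(G)=F_w(G)$ implies $PR^a_u(G)\approx_K PR^a_w(G)$.
By Lemma~\ref{lem:swap}, the swap changes $PR^a-b$, and hence $F$, by a factor of at most $K$.
Finally, $F_{q_k}(Q_k(1))=Ka^k$ for $k\ge1$.
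So if $F$ is within a factor $D$ of $PR^{a'}$, then $a'=a$ and $D\ge K$.

\paragraph{Part (b).}
The functional ranking $W=b+bP$ is far from PageRank, because in $Q_2(1)$ it gives $1$ to $q_1$ and $0$ to $q_2$.
In each graph, choose factors $\theta_v(G)\in[1,L]$ so that the positive values of $F_v(G)=\theta_v(G)W_v(G)$ are pairwise distinct.
Then $F$ is far from PageRank and satisfies the structural axioms with error $L$.
If $F_u(G)=F_w(G)$ for $u\ne w$, then both values are zero, so $b(u)=b(w)=0$.
Swapping the ends of their edges leaves $W$ unchanged, and so changes $F$ by a factor of at most $L$.

\paragraph{Part (c).}
Since $\alpha\le1/2$, the system has a unique solution.
It is the sum, over all walks ending in $v$, of the weight of the start multiplied by $\alpha(\deg^+_u)/\deg^+_u$ for every departure from a node $u$.
Node Deletion, Edge Deletion and Baseline follow from this formula.
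A swap allowed by the original axiom only exchanges equal terms of the equations, so it preserves the solution.
For out-twins $u,w$, adding their two equations shows that $F_u+F_w$, together with the other values, solves the system of the redirected graph.

Multiplying the edges of one node $u$ preserves $P$ and can only change $z=\alpha(\deg^+_u)$ from $1/2$ to $(1-\varepsilon)/2$.
Splitting walks at their departures from $u$ gives
\[
F_v=x+y\,\frac{z}{1-zq},
\]
where $x,y,q\ge0$ do not depend on $z$.
Here, $zq$ is the total contribution of the walks that leave $u$ and end at their first return to it, so $q\le1$.
The two values of $z/(1-zq)$ have ratio
\[
\frac1{1-\varepsilon}\Big(1+\frac{\varepsilon q}{2-q}\Big)\le\frac{1+\varepsilon}{1-\varepsilon}.
\]
Finally, $q_k$ has centrality $2^{-k}$ in $Q_k(1)$, and $((1-\varepsilon)/2)^k$ after all edges are doubled.
Every PageRank takes equal values on these two graphs, so $F$ is far from PageRank.

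\paragraph{Part (d).}
We list one measure for each omitted axiom.
The measures for Node Deletion, Edge Swap and Node Redirect come from \citet[Theorem~11]{WS20}, where each is shown to satisfy the other five original axioms.
\begin{itemize}
\item \emph{Node Deletion.}
Take PageRank with decay factor $1/(2+\sum_u b(u))$.
In $Q_1(x)$, node $q_1$ gets $x/(2+x)$.
For no $a$ is this within a constant factor of $ax$ for all $x>0$.

\item \emph{Edge Deletion.}
Give $b(v)$ to sinks and $PR^{1/2}_v(G)$ to the other nodes.
The other five axioms are inherited from $b$ and $PR^{1/2}$.
Indeed, their operations preserve whether a node is a sink, out-twins are both sinks or both not, and the starts of swapped edges are not sinks.
Node $q_1$ gets $0$ in $Q_1(1)$ and $1/2$ in $Q_2(1)$, while its PageRank is the same in both.

\item \emph{Edge Multiplication.}
Take the measure from part (c).

\item \emph{Edge Swap.}
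Take $b+bP$, which is far from PageRank by part (b).

\item \emph{Node Redirect.}
Take $b(v)+\sum_u P_{uv}$.
It is positive at $q_1$ in $Q_1(0)$, where every PageRank is zero.

\item \emph{Baseline.}
Take the measure that is identically zero.\qed
\end{itemize}

\end{document}
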